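# A short proof of the upper bound construction for limited memory influence diagrams

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is a method for bounding the value of a decision problem from above by giving the decision maker extra information. Such information cannot lower the optimal expected utility. If it is well chosen, it also makes most of the past irrelevant, and the problem becomes easier to solve.

Nilsson and Höhle (2001) developed this method for the limited memory influence diagrams (LIMIDs) of Lauritzen and Nilsson (2001). Their main result consists of their Theorems 6 and 7 and Corollary 2. It determines which arcs may be inserted into a decision on the way to a soluble diagram, and it identifies a smallest sufficient set of parents with a smallest d-separating set. Yuan *et al.* (2010) and Khaled *et al.* (2013) based branch-and-bound algorithms on this result. The only proof we know of is the original one. It derives a lemma on arc insertion from the moralization criterion of Lauritzen *et al.* (1990), and then treats four implications separately, the last by the graphoid axioms.

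We have two aims. The first is a simpler proof. One observation about shortest walks (Lemma 1) gives one equivalence (Theorem 1), and the main result (Theorem 3 and Corollary 2) follows by substituting into it. The second is a correction. The original proof assumes that the inserted arcs give later decisions no new descendants. This can fail, and so can the printed statements (Example 1). We supply the exact missing condition and show that it holds automatically for smallest separating sets, so that the construction itself is valid unchanged.

The tools have a history. The description of d-separation by walks is due to Koster (2002), and the description of requisite parents by reachability goes back to the Bayes-ball algorithm of Shachter (1998). Lauritzen and Sadeghi (2018) use shortest walks to verify the graphoid axioms. Our Lemma 1 combines their argument with a walk version of the arc insertion lemma of Nilsson and Höhle (their Lemma 3). The saving comes from changing the graph and the conditioning set in a single reversible step.

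Section 4 illustrates the lemma on partially observable Markov decision processes (POMDPs). It is not needed for the main result.

## 2 Limited Memory Influence Diagrams

### 2.1 Notation and terminology

A LIMID $\mathcal L$ is a finite directed acyclic graph with chance nodes $\Gamma$, decision nodes $\Delta=\{d_1,\dots,d_k\}$ and childless utility nodes $\Upsilon$. We put $V=\Gamma\cup\Delta$. Chance nodes carry distributions conditional on their parents, and utility nodes carry functions of their parents. A strategy chooses a distribution for each decision given its parents, and $\mathrm{EU}(\mathcal L)$ is the largest expected total utility of a strategy.

We write $\mathrm{pa}(n)$ for the parents of $n$ and $\mathrm{de}(n)$ for its strict descendants. Further, $\mathrm{fa}(n)=\mathrm{pa}(n)\cup\{n\}$ and $\mathrm{nd}(n)=V\setminus(\mathrm{de}(n)\cup\{n\})$. We abbreviate
$$H_i=\mathrm{fa}(d_1)\cup\dots\cup\mathrm{fa}(d_i),\qquad \Upsilon_i=\Upsilon\cap\mathrm{de}(d_i).$$

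For a decision $d$ and $B\subseteq\mathrm{nd}(d)$, the LIMID $\mathcal L_{B\to d}$ is obtained by making every node of $B$ a parent of $d$. The new arcs are called *fill-in arcs*. A strategy may ignore them, so they cannot decrease $\mathrm{EU}$. Primed symbols such as $\mathrm{fa}'$ and $\Upsilon_i'$ refer to a diagram named $\mathcal L'$.

### 2.2 Separation by walks

A *walk* may traverse arcs in either direction and may repeat nodes and arcs. Each occurrence of a node is considered separately. An inner node of a walk is a *collider* if both adjoining arcs of the walk point into it. The walk is *$S$-open* if its colliders lie in $S$ and its other inner nodes lie outside $S$. Initial segments of an $S$-open walk are again $S$-open.

For $Y\subseteq\Upsilon$ and $S\subseteq V$, let $R_{\mathcal L}(Y\mid S)$ be the set of nodes of $V$ at which some $S$-open walk from $Y$ ends. A set $A\subseteq V$ is *d-separated* from $Y$ by $S$, written $A\perp_{\mathcal L}Y\mid S$, when
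$$R_{\mathcal L}(Y\mid S)\cap A\subseteq S. \tag{1}$$
This is the usual notion, with the nodes of $A\cap S$ counted as separated. For completeness, the equivalence is proved in Appendix A. It is plain from (1) that a set is separated exactly when each of its nodes is, and that separation survives the removal of arcs.

### 2.3 Solubility and redundant information

The numbering of the decisions is fixed throughout. We call $d_i$ *extremal* if
$$H_i\perp_{\mathcal L}\Upsilon_i\mid\mathrm{fa}(d_i). \tag{2}$$
In the terminology of Nilsson and Höhle, this is extremality after $d_{i+1},\dots,d_k$ have been converted into chance nodes. The LIMID has *partial solution ordering* $d_j,\dots,d_k$ if all these decisions are extremal. For $j=1$ the ordering is *exact* and the LIMID is *soluble*.

A parent $n$ of $d_i$ is *non-requisite* if $n\perp_{\mathcal L}\Upsilon_i\mid\mathrm{fa}(d_i)\setminus\{n\}$, and *requisite* otherwise. A *reduction* removes arcs from non-requisite parents, one at a time.

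Lauritzen and Nilsson (2001) proved that soluble LIMIDs are evaluated exactly by Single Policy Updating, and that reduction leaves $\mathrm{EU}$ unchanged. We use the latter fact only to translate graphical conclusions into bounds on expected utility, in Theorem 2 and Corollary 3.

## 3 Fill-in arcs in LIMIDs

In (1), the set $S$ plays two roles: it determines which walks are open, and it contains the permitted end points. The following lemma keeps these roles apart.

**Lemma 1** *Let $Y\subseteq\Upsilon$ and $C\subseteq T\subseteq V$. Suppose $\mathcal L$ and $\mathcal L'$ differ at most in the arcs into a node $d$, whose family lies in $T$ in both diagrams. If $C\subseteq S\subseteq T$ and $C\subseteq S'\subseteq T$, then*
$$R_{\mathcal L}(Y\mid S)\cap T\subseteq C\iff R_{\mathcal L'}(Y\mid S')\cap T\subseteq C. \tag{3}$$

**Proof:** Suppose the left side fails, and take a shortest $S$-open walk in $\mathcal L$ from $Y$ to $T\setminus C$. It starts outside $T$ and has no inner node in $T\setminus C$. Hence $S$, $S'$ and $T$ contain the same inner nodes, namely the colliders.

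Suppose the walk uses an arc $p\to d$. Here $p$ lies in $T$ and is not a collider, so it is the last node. Then $d\in T$ is an inner node, hence a collider. So the walk entered $d$ along an arc whose tail is not the last node, which we have just excluded.

The walk therefore uses no arc into $d$, and it is an $S'$-open walk in $\mathcal L'$. Thus the right side fails too. The converse follows by symmetry. •

Taking $\mathcal L'=\mathcal L$, $T=S=\mathrm{fa}(d_i)$ and $C=S'=T\setminus\{n\}$, we find for a parent $n$ of $d_i$ that
$$n\text{ is requisite for }d_i\iff n\in R_{\mathcal L}(\Upsilon_i\mid\mathrm{fa}(d_i)). \tag{4}$$
Extremality and requisiteness are thus statements about the same set of reachable nodes, and they can be tested together.

**Theorem 1** *Let $B\subseteq\mathrm{nd}(d_j)$ and $\mathcal L'=\mathcal L_{B\to d_j}$. Let $i\ge j$ and $N\subseteq\mathrm{pa}'(d_i)$. Then, in $\mathcal L'$, the decision $d_i$ is extremal and has all its requisite parents in $N$ if and only if*
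$$(H_i\cup B)\perp_{\mathcal L}\Upsilon_i'\mid N\cup\{d_i\}. \tag{5}$$

**Proof:** Put $C=N\cup\{d_i\}$, $F=\mathrm{fa}'(d_i)$ and $T=H_i'=H_i\cup B$, so that $C\subseteq F\subseteq T$. Let $R=R_{\mathcal L'}(\Upsilon_i'\mid F)$. By (2), extremality means $R\cap T\subseteq F$. By (4), the condition on requisite parents means $R\cap F\subseteq C$. Together they say precisely that $R\cap T\subseteq C$. By Lemma 1 with $d=d_j$, this is equivalent to $R_{\mathcal L}(\Upsilon_i'\mid C)\cap T\subseteq C$, which is (5). •

The case $B=\emptyset$ already gives the stability of partial solution orderings under reduction, which is Theorem 4 of Nilsson and Höhle.

**Corollary 1** *An extremal decision remains extremal under reduction.*

**Proof:** Let $d_i$ be extremal and remove one arc from a non-requisite parent. Let $N$ be the set of parents that $d_i$ has afterwards. By Theorem 1 with $B=\emptyset$, we have $H_i\perp_{\mathcal L}\Upsilon_i\mid N\cup\{d_i\}$. The removal can only shrink $H_i$, $\Upsilon_i$ and the set of walks. •

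## 4 Upper bounds for POMDPs

The LIMID $\mathcal L$ of a $k$-stage POMDP has states $s_t$, observations $o_t$ and rewards $u_t$, with
$$\mathrm{pa}(s_{t+1})=\{s_t,d_t\},\qquad \mathrm{pa}(o_t)=\mathrm{pa}(u_t)=\{s_t\},\qquad \mathrm{pa}(d_t)=\{o_1,\dots,o_t,d_1,\dots,d_{t-1}\}.$$
For $0\le m\le k$, let $\mathcal L^m$ have the additional arcs $s_{t-m}\to d_t$ for $t>m$, so that the state is revealed after a delay of $m$ steps. In particular $\mathcal L^k=\mathcal L$. The following is Theorem 2 of Nilsson and Höhle.

**Theorem 2** *Every $\mathcal L^m$ is soluble, and $\mathrm{EU}(\mathcal L^0)\ge\mathrm{EU}(\mathcal L^1)\ge\dots\ge\mathrm{EU}(\mathcal L^k)=\mathrm{EU}(\mathcal L)$.*

**Proof:** Let $\mathcal M^m$ be $\mathcal L$ with all arcs $s_r\to d_t$, $r\le t-m$, added. It is soluble because $H_t=\mathrm{fa}(d_t)$ there. Also $\mathrm{EU}(\mathcal M^m)\ge\mathrm{EU}(\mathcal M^{m+1})$, because $\mathcal M^m$ arises from $\mathcal M^{m+1}$ by inserting fill-in arcs. So it suffices to show that $\mathcal L^m$ is a reduction of $\mathcal M^m$.

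We remove the surplus arcs into $d_k,\dots,d_1$, in this order. Those into $d_t$ come from $P=\{s_r:r<t-m\}$. Let $T$ be the family of $d_t$ in $\mathcal M^m$. While $d_t$ is being treated, every arc touching $P$ points either into a reward $u_r\notin\Upsilon_t$ or into a node whose family lies in $T$. By repeated use of Lemma 1 with $C=T\setminus P$, we may delete the arcs of the second kind when testing whether $R(\Upsilon_t\mid\mathrm{fa}(d_t))$ meets $P$. This disconnects $P$ from $\Upsilon_t$. By (4), each remaining parent of $d_t$ in $P$ is non-requisite. •

## 5 Upper bounds for general LIMIDs

A general LIMID is made soluble one decision at a time, beginning with the last. Suppose $d_{j+1},\dots,d_k$ are already extremal. We want to make $d_j$ extremal without disturbing them.

### 5.1 Admissible fill-in arcs

Let
$$B_j=\{n\in V:\ n\perp_{\mathcal L}\Upsilon_i\mid\mathrm{fa}(d_i)\text{ for all }i>j\}, \tag{6}$$
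so that $B_k=V$. We can now state the main theorem.

**Theorem 3** *Suppose $\mathcal L$ has partial solution ordering $d_{j+1},\dots,d_k$. Let $B\subseteq\mathrm{nd}(d_j)$ and $\mathcal L'=\mathcal L_{B\to d_j}$.*

1. *$\mathcal L'$ has partial solution ordering $d_{j+1},\dots,d_k$ if and only if $B\subseteq B_j$ and*
$$\Upsilon_i'=\Upsilon_i\quad\text{for all }i>j. \tag{7}$$
2. *In $\mathcal L'$, the decision $d_j$ is extremal and has all its requisite parents in $B$ if and only if*
$$H_j\perp_{\mathcal L}\Upsilon_j\mid B\cup\{d_j\}. \tag{8}$$

*Consequently, $\mathcal L'$ has partial solution ordering $d_j,\dots,d_k$, with all requisite parents of $d_j$ in $B$, if and only if $B\subseteq B_j$ and (7) and (8) hold.*

**Proof:** For the first statement, suppose (7) holds, and apply Theorem 1 with $i>j$ and $N=\mathrm{pa}(d_i)$. It says that $d_i$ is extremal in $\mathcal L'$ if and only if $(H_i\cup B)\perp_{\mathcal L}\Upsilon_i\mid\mathrm{fa}(d_i)$. The nodes of $H_i$ are separated by hypothesis, so this holds for all $i>j$ exactly when $B\subseteq B_j$.

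If (7) fails at $i$, some directed path in $\mathcal L'$ from $d_i$ to a utility node $u$ uses a fill-in arc and so passes through $d_j$. By acyclicity, its part from $d_j$ to $u$ avoids $\mathrm{fa}'(d_i)$. Read backwards, this part is an open walk showing that $d_i$ is not extremal in $\mathcal L'$.

The second statement is Theorem 1 with $i=j$ and $N=B$, since arcs into $d_j$ do not change its descendants. •

Theorems 6 and 7 of Nilsson and Höhle assume in addition that
$$d_l\notin\mathrm{de}(d_i)\quad\text{whenever }l<i, \tag{9}$$
which we did not need. They omit (7), and their proof infers it from (9). The next example shows that this inference fails.

**Example 1** Let $\mathcal L$ have the arcs $d_1\to u_1$, $d_2\to u_2$ and $d_2\to r$, where $r$ is a chance node. Then (9) holds, $d_2$ is extremal and $B_1=V$. For $j=1$, the set $B=\{r\}$ lies in $B_1\cap\mathrm{nd}(d_1)$ and satisfies (8). But $\mathcal L_{B\to d_1}$ contains the path $d_2\to r\to d_1\to u_1$, so $d_2$ is no longer extremal.

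Since (7) is necessary, nothing is lost by including it: Theorem 3 gives the printed conclusions in every case in which they are true.

### 5.2 A smallest set of requisite parents

The node $r$ in Example 1 is of no use for the separation (8). Once useless nodes are discarded, the difficulty disappears.

**Lemma 2** *In the setting of Theorem 3, suppose $\mathcal L$ satisfies (9). If $B$ satisfies (8) and no proper subset of $B$ does, then (7) holds and $\mathcal L'$ satisfies (9).*

This lemma serves only to close the gap just described, and it is proved in Appendix B. We obtain Corollary 2 of Nilsson and Höhle with no added hypothesis.

**Corollary 2** *Suppose $\mathcal L$ satisfies (9) and has partial solution ordering $d_{j+1},\dots,d_k$. Then some subset of $B_j\cap\mathrm{nd}(d_j)$ satisfies (8). Let $N_j$ be one of least cardinality. Then $\mathcal L_{N_j\to d_j}$ has partial solution ordering $d_j,\dots,d_k$, and $N_j$ is the set of requisite parents of $d_j$ in it. No subset of $\mathrm{nd}(d_j)$ of smaller cardinality has these two properties.*

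**Proof:** The set $H_j\setminus\{d_j\}$ lies in $B_j$ by (2) and in $\mathrm{nd}(d_j)$ by (9), and it trivially satisfies (8). So $N_j$ exists.

By Lemma 2 and Theorem 3, $\mathcal L_{N_j\to d_j}$ has the stated ordering, and the set $N$ of requisite parents of $d_j$ is contained in $N_j$. By Theorem 1, $N$ itself satisfies (8), and hence $N=N_j$.

Finally, by Theorem 3, every subset of $\mathrm{nd}(d_j)$ with the two properties lies in $B_j$ and satisfies (8). It therefore has at least $|N_j|$ elements. •

The construction of Nilsson and Höhle (their Procedure 4) reads as follows.

> **Input:** A LIMID whose decisions are numbered so that (9) holds.
>
> For $j=k,\dots,1$ do:
>
> 1. Find $N_j$ as in Corollary 2 for the current diagram.
> 2. Insert arcs from $N_j$ into $d_j$.
> 3. Reduce until all parents of decisions are requisite.
>
> **Output:** The final diagram.

**Procedure 1** *Construction of a soluble upper bound.*

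**Corollary 3** *On input $\mathcal L$, Procedure 1 returns a LIMID $\mathcal L^*$ with exact solution ordering $d_1,\dots,d_k$ and $\mathrm{EU}(\mathcal L^*)\ge\mathrm{EU}(\mathcal L)$.*

**Proof:** We claim that before round $j$ the diagram satisfies (9) and $d_{j+1},\dots,d_k$ are extremal. This is true for $j=k$. After step 2, the decisions $d_j,\dots,d_k$ are extremal by Corollary 2, and (9) holds by Lemma 2. Step 3 preserves extremality by Corollary 1, and removing arcs preserves (9). Neither step decreases $\mathrm{EU}$. •

## 6 Conclusion

A shortest open walk to $T\setminus C$ depends neither on which nodes of $T\setminus C$ are conditioned upon, nor on the arcs into a node whose family lies in $T$. This fact gives Theorem 1, and the graphical results behind the upper bound construction come from four choices of its parameters:

| Choice in Theorem 1 | Result of Nilsson and Höhle (2001) |
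|---|---|
| $B=\emptyset$ | Lemma 1 and Theorem 4 |
| $i>j$, $N=\mathrm{pa}(d_i)$ | Theorem 6, both directions |
| $i=j$, $N=B$ | Theorem 7, both directions |
| $i=j$, $N$ the requisite parents | Corollary 2 |

The argument uses no moral graphs, no auxiliary undirected graphs and no graphoid axioms. It also proves the stability of extremality under reduction, which the original quotes from earlier work.

We have not revisited the separate algorithmic problem of finding a smallest d-separating set. It can be solved by a maximum flow computation, as in Acid and de Campos (1996) and Theorem 8 of Nilsson and Höhle.

## Appendix A

We verify the known fact (Koster 2002) that (1) agrees with the definition of d-separation in Pearl (1988). Let $\mathrm{An}(S)$ consist of $S$ and its ancestors. Call a walk *active* if its colliders lie in $\mathrm{An}(S)$ and its other inner nodes lie outside $S$. In Pearl's definition, two distinct nodes outside $S$ are d-connected if they are joined by an active walk without repeated nodes.

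Given such a walk, insert at each collider outside $S$ a shortest directed path to $S$, followed by the same path in reverse. The result is $S$-open.

Conversely, an $S$-open walk is active. Take a shortest active walk with the same ends. Suppose a node $v$ occurs twice, and delete the part between the two occurrences. We show that the shorter walk is active, which is a contradiction. Only the merged occurrence of $v$ needs checking, and only if it is an inner node.

If it is a non-collider, then so was one of the two original occurrences, and $v\notin S$. If it is a collider, the original walk reached the first occurrence along an arc into $v$. By acyclicity, the deleted part contains a step against the direction of an arc. The first such step starts at a collider of the original walk, and this collider is $v$ or a descendant of $v$. Hence $v\in\mathrm{An}(S)$. •

## Appendix B

The argument adapts the familiar one showing that a minimal separator lies among the ancestors of the separated sets (see Acid and de Campos 1996).

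**Proof (Lemma 2):** Fix $i>j$, let $D=\{d_i\}\cup\mathrm{de}(d_i)$ in $\mathcal L$, and suppose that $B$ meets $D$.

By (9), $D$ is disjoint from $H_j$. We claim that it is also disjoint from $\Upsilon_j$. Since $B\subseteq\mathrm{nd}(d_j)$ meets $D$, the node $d_i$ is not a descendant of $d_j$. So directed paths from $d_j$ avoid $\mathrm{fa}(d_i)$. Such a path to a utility node in $D$, read backwards, would contradict the extremality of $d_i$. This proves the claim.

No arc leaves $D$, so any walk from $\Upsilon_j$ to $H_j$ that visits $D$ has a collider in $D$. Thus a $((B\setminus D)\cup\{d_j\})$-open walk from $\Upsilon_j$ to $H_j$ avoids $D$. It is then also $(B\cup\{d_j\})$-open, and by (8) it ends in $(B\setminus D)\cup\{d_j\}$. Hence the proper subset $B\setminus D$ satisfies (8), a contradiction.

So $B$ contains neither $d_i$ nor a descendant of $d_i$ for any $i>j$, and by assumption the same holds for $i=j$. The descendants of these decisions are therefore the same in $\mathcal L'$ as in $\mathcal L$. This gives (7), and also (9) for $i\ge j$. For $i<j$, any new descendant of $d_i$ lies in $\{d_j\}\cup\mathrm{de}(d_j)$, which contains none of $d_1,\dots,d_{j-1}$. Thus (9) holds in $\mathcal L'$. •

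## References

Acid, S. and de Campos, L. M. (1996). An algorithm for finding minimum d-separating sets in belief networks. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3549.

Khaled, A., Hansen, E. A., and Yuan, C. (2013). Solving limited-memory influence diagrams using branch-and-bound search. In *Proceedings of the Twenty-Ninth Conference on Uncertainty in Artificial Intelligence*. arXiv:1309.6839.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli*, **8**, (6), 817–40.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, **20**, 491–505.

Lauritzen, S. L. and Nilsson, D. (2001). Representing and solving decision problems with limited information. *Management Science*, **47**, 1235–51.

Lauritzen, S. L. and Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Annals of Statistics*, **46**, 2251–78.

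Nilsson, D. and Höhle, M. (2001). Computing bounds on expected utilities for optimal policies based on limited information. Research report, October 2001.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo, CA.

Shachter, R. D. (1998). Bayes-ball: The rational pastime (for determining irrelevance and requisite information in belief networks and influence diagrams). In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7412.

Yuan, C., Wu, X., and Hansen, E. A. (2010). Solving multistage influence diagrams using branch-and-bound search. In *Proceedings of the Twenty-Sixth Conference on Uncertainty in Artificial Intelligence*. arXiv:1203.3531.
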